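# THE EXACT NOISE FLOOR OF TANGENT-ALIGNED POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tangent-aligned regression fits a frame, an intercept, and a polynomial normal graph to the observations in a ball. Under bounded, centered normal noise of size $\sigma$, the known guarantee for the quadratic fit levels off at $\sigma^{2/3}$, with or without the intercept. We determine the worst-case risk up to constants. Consider $C^k$ manifolds with reach bounded below, densities bounded above and below, and fits of degree $k-1$ with bounded coefficients. At a prescribed small radius $r$ with $nr^d\gtrsim\log(1/r)$, the risk has order
$$\min\Big\{1,\ r^{k-1}+\frac{\sigma^2}{r}+\frac{\sigma^3}{r^3}+\frac{\sigma}{r\sqrt{nr^d}}\Big\}.$$
Without the intercept it has order $\min\{1,r^{k-1}+\sigma/r\}$. The noise floor of the quadratic fit is therefore $\sigma^{6/5}$ with an intercept and $\sigma^{2/3}$ without one. For each small $\sigma$ we also construct a single model with symmetric noise on which tuning cannot lower this floor. For large samples, with constant probability, the error is at least of order $\sigma^{6/5}$ simultaneously for all nonincreasing radial weights of small support and diverging effective sample size. One refit on a cylinder reaches $\sigma^{4/3}$. The lower bounds concern these estimators, and they use noise laws or densities that vary on short scales.

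## 1 INTRODUCTION

A tangent space is usually estimated from the observations near an anchor point. Noise then acts twice: it moves the observations, and it decides which of them count as neighbors. Noise that is centered in the population need not be centered among the selected points, so averaging may leave a systematic tilt. This raises a quantitative question: *how much of the noise can a local fit average away, and what prevents it from removing the rest?*

Aamari & Levrard (2019) fit a projector and a polynomial jointly and obtain an error bound of the form $r^{k-1}+\sigma/r$. Tangent-aligned quadratic regression (Anonymous, 2026; henceforth TAQR) adds an intercept that absorbs the displacement of the anchor. Its guarantee is again $r^2+\sigma/r$, which becomes $\sigma^{2/3}$ at the best radius (TAQR, Corollary C.43). That paper notes that predictor noise and selection bias survive the intercept, and it leaves open whether the plateau is real. The existing bounds thus show no benefit from the intercept.

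We show that the intercept changes the exponent. After it removes the anchor offset, two biases remain. Curvature interacts with the noise variance and produces a tilt of order $\sigma^2/r$. The rounded boundary of the ball interacts with third-order noise terms and produces a tilt of order $\sigma^3/r^3$. The second effect sets the floor for linear and quadratic fits. The two balance for cubic fits, and the first dominates at higher degrees.

The paper makes three contributions.

1. **Matching risk bounds.** For every degree, dimension, and codimension, we determine the worst-case risk at each prescribed small radius with enough neighbors, with and without an intercept (Theorem 3.1).
2. **One example for all radial weights.** For linear and quadratic fits, a staircase with forked noise tilts every small ball in the same direction. No nonincreasing local weight with enough neighbors escapes the floor, even if it is chosen with knowledge of the true tangent (Theorem 3.3).
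3. **A separation between neighborhood shapes.** With the same quadratic criterion, one refit on a cylinder has large-sample risk $O(\sigma^{4/3})$ (Proposition 3.4).

## 2 PROBLEM SETUP AND NOTATIONS

Fix $1\le d<D$, $m=D-d$, an integer $k\ge2$, and $B\ge1$. We use the tubular-noise model of Aamari & Levrard (2019), written in graph coordinates. For $0\le\sigma<1/B$, the class $\mathcal P^k(\sigma)$ consists of the models $X=X^*+\xi$ with the following properties.

- **(M1)** $X^*$ lies on a compact connected $C^k$ submanifold $M\subset\mathbb R^D$ of dimension $d$, without boundary and with reach at least $1/B$.
- **(M2)** In tangent–normal coordinates at any $p\in M$, the points of $M$ at distance less than $1/B$ from $p$ lie on a graph $\{(t,g(t)):|t|<1/B\}\subset M$, with $\|D^jg\|_F\le B$ for $2\le j\le k$.
- **(M3)** The volume density of $X^*$ takes values in $[1/B,B]$.
- **(M4)** $\xi\in N_{X^*}M$, $\mathbb E[\xi\mid X^*]=0$, and $|\xi|\le\sigma$.

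We assume $B\ge B_0(d,k)$, so that the class contains the examples of Section 4. We observe independent copies $X_0,\dots,X_n$ and put $u_i=X_i-X_0$ for $i\ge1$. The target is the projector $\Pi^*$ onto $T_{X_0^*}M$.

Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $d,D,k,B$ and the coefficient bound $K$ below. We write $\mathbb B_r$ for the centered ball of radius $r$ in $\mathbb R^d$, and $\mathbb B=\mathbb B_1$. For $d=1$, boundary integrals use counting measure.

## 3 EXACT RISK OF TANGENT-ALIGNED REGRESSION

### 3.1 The estimators

For a frame $P=[P_1\mid P_2]\in O(D)$ and an intercept $c\in\mathbb R^m$, consider
$$\sum_{i=1}^n w(|u_i|)\,\big|P_2^\top u_i-c-q(P_1^\top u_i)\big|^2,\qquad q(s)=\sum_{j=2}^{k-1}\frac{Q_j[s^{\otimes j}]}{j!},\quad\|Q_j\|_F\le K,\tag{1}$$
where the $Q_j$ are symmetric $\mathbb R^m$-valued tensors. For $w=\mathbf 1_{[0,r]}$, let $\widehat\Pi=\widehat P_1\widehat P_1^\top$ come from any measurable choice of minimizer, and define
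$$\mathcal R(n,r,\sigma)=\sup_{\mathcal P^k(\sigma)}\mathbb E\|\widehat\Pi-\Pi^*\|_F.$$
Let $\mathcal R_0(n,r,\sigma)$ be the corresponding risk when $c$ is fixed at zero.

For $k=3$, equation (1) is the TAQR criterion. With $c=0$ it is the normal-output form of the Aamari–Levrard criterion. For $k=2$, the two versions are mean-centered and anchor-centered local PCA.

### 3.2 Matching bounds at a prescribed radius

**Theorem 3.1 (Exact order of the risk).** *Fix $K\ge2B$. There are $r_{\max}>0$ and $C_0\ge1$ such that, whenever $0\le\sigma<1/B$ and*
$$0<r\le r_{\max},\qquad nr^d\ge C_0\log(1/r),\tag{2}$$
*we have*
$$\mathcal R(n,r,\sigma)\asymp\min\Big\{1,\ r^{k-1}+\frac{\sigma^2}{r}+\frac{\sigma^3}{r^3}+\frac{\sigma}{r\sqrt{nr^d}}\Big\},$$
$$\mathcal R_0(n,r,\sigma)\asymp\min\Big\{1,\ r^{k-1}+\frac\sigma r\Big\}.$$

Appendices A.3 and A.4 give the proof. No localization or design condition is assumed, and the coefficient constraints may be active. The theorem also holds with the Gram and trust-region safeguards of TAQR, for a fixed trust radius and a small fixed Gram threshold (Remark A.4).

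Balancing the increasing term $r^{k-1}$ against each decreasing term gives the optimized rates.

**Corollary 3.2 (Noise floors).** *For large $n$ and small $\sigma$, with infima over radii satisfying (2),*
$$\inf_r\mathcal R\asymp\Big(\frac{\log n}{n}\Big)^{\frac{k-1}{d}}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{k-1}{2k+d}}+\sigma^{\gamma_k},\qquad\gamma_k=(k-1)\min\Big\{\frac3{k+2},\frac2k\Big\},$$
$$\inf_r\mathcal R_0\asymp\Big(\frac{\log n}{n}\Big)^{\frac{k-1}{d}}+\sigma^{\frac{k-1}{k}}.$$

Table 1: Exponent of $\sigma$ in the noise floor.

| Smoothness | Fit | Without intercept | With intercept |
|---|---|---|---|
| $C^2$ | local PCA | $1/2$ | $3/4$ |
| $C^3$ | quadratic | $2/3$ | $6/5$ |
| $C^4$ | cubic | $3/4$ | $3/2$ |
| $C^k$, $k\ge4$ | degree $k-1$ | $1-1/k$ | $2-2/k$ |

### 3.3 A simultaneous lower bound for radial weights

In Theorem 3.1 the unfavorable model may depend on the radius. A data-driven radius or a smoother kernel could conceivably do better. The next result excludes both possibilities for fits of degree at most two.

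Let $\mathcal W(r_-,r_+)$ contain the nonincreasing, left-continuous weights $w:[0,\infty)\to[0,1]$ that satisfy $w(r_-)\ge1/2$ and vanish beyond $r_+$. In this subsection $q$ is a quadratic form with $\|Q_2\|_F\le K$. Call $P_1P_1^\top$ *$w$-stationary* if, for some $c$ and some such $q$, the derivatives of (1) in $P\in O(D)$ and in $c$ vanish. Every local minimizer is $w$-stationary. The case $K=0$ is weighted mean-centered PCA.

**Theorem 3.3 (Radial tuning cannot lower the floor).** *Let $k\in\{2,3\}$ and $0\le K<\infty$. There are $c_0,r_{\max},\sigma_0>0$ with the following property. For every $0<\sigma\le\sigma_0$ there is a model in $\mathcal P^k(\sigma)$, with conditionally symmetric noise, such that the following holds whenever $nr_n^d\to\infty$. For all large $n$, with probability at least $c_0$,*
$$\|\Pi-\Pi^*\|_F\ge c_0\,\sigma^{3(k-1)/(k+2)}$$
*for every $w\in\mathcal W(r_n,r_{\max})$ and every $w$-stationary $\Pi$.*

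One event serves all weights, so the weight may depend on the sample and on $\Pi^*$. The class includes hard balls, Epanechnikov weights, and truncated Gaussian weights. It also includes radii far below the noise level.

### 3.4 Changing the shape of the neighborhood

Split the non-anchor observations into halves. Compute the estimate $\Pi_1$ of Section 3.1 from the first half. Then minimize the unweighted criterion over the points of the second half with $|\Pi_1u_i|\le r$ and $|u_i|\le2r$, and call the result $\Pi_2$. The idea of using cylinders is taken from Puchkin & Spokoiny (2022).

**Proposition 3.4 (One cylindrical refit).** *For $k=3$, $K\ge2B$, small $\sigma>0$, and $r=\sigma^{2/3}$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P^3(\sigma)}\mathbb E\|\Pi_2-\Pi^*\|_F\lesssim\sigma^{4/3}.$$

The floor $\sigma^{6/5}$ is therefore a cost of radial selection.

## 4 EXTREMAL EXAMPLES

Fix a smooth closed convex hypersurface of $\mathbb R^{d+1}\subset\mathbb R^D$ containing the disc $\{(t,0):|t|\le4\}$. Let $\chi$ be a smooth cutoff that equals one on $\mathbb B_2$ and vanishes outside $\mathbb B_3$. For $\phi$ of small $C^k$ norm on $\mathbb B_4$, form $M_\phi$ by replacing the disc with the graph of $\chi\phi$.

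We call the part over $\mathbb B_2$ the *patch*. It receives probability $1/2$, with $t$ uniform unless stated otherwise. The remaining mass is uniform and noiseless. Reach and graph bounds are stable under small $C^k$ deformations. Hence, for a small constant $\kappa>0$, all the examples below satisfy (M1)–(M3) with one constant $B_0(d,k)$.

**A ripple.** Take $\phi(t)=\kappa\ell^k\sin(t_1/\ell)$ with $\ell\le1$, and add no noise. This gives the term $r^{k-1}$.

**A sphere with modulated noise.** Sample the unit sphere of $\mathbb R^{d+1}$ uniformly. Let $\theta_{\rm lat}$ be the latitude, that is, the arcsine of the first coordinate. With probability
$$b=\tfrac12+\tfrac14\sin(\omega\theta_{\rm lat}/r),$$
move the point inward by $r\delta Z$, and otherwise leave it fixed. For a sign $\iota$, the variable $Z$ equals $\iota$ with probability $1/3$ and $-\iota/2$ with probability $2/3$. Its first three moments are $0$, $1/2$, and $\iota/4$. This family gives all three noise terms of $\mathcal R$. The proof uses only anchors with $\xi_0=0$, so denoising the anchor would not remove these terms.

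**A disc with modulated density.** Take $\phi=0$. On the patch, use a density proportional to $1+\lambda\sin(\omega t_1/r)$ and vertical noise $\pm r\delta$ with a fair sign. This gives the term $\sigma/r$ of $\mathcal R_0$.

**A staircase with forks.** Fix a smooth nondecreasing $H$ with $H=0$ on $[0,19]$ and $H(y+20)=H(y)+1$. Put
$$\phi(t)=\kappa\ell^kH(t_1/\ell),\qquad\alpha=\frac{\sigma}{10\ell}.$$
Let $a$ be $20\ell$-periodic, with $a(t_1)=\alpha t_1$ on $[0,10\ell]$ and $a=0$ on $(10\ell,20\ell)$. On the patch, observe
$$X=\big(t,\ \phi(t)\pm a(t_1)\big)\tag{3}$$
with a fair sign. The noise is normal because $a$ vanishes wherever $\nabla\phi\ne0$.

On each horizontal tread the data split into two prongs. Consider an anchor on the upper prong. A small ball favors that prong and sees an upward slope. A large ball sees the rising stairs. The two errors have the same sign, so no mixture of balls can cancel them. They balance when $\alpha^3\asymp\ell^{k-1}$, which gives the exponent in Theorem 3.3.

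## 5 RELATED WORK

**Joint polynomial fitting.** The closest results are Theorem 2 of Aamari & Levrard (2019) and Theorem 3.1 of TAQR. Both have noise term $\sigma/r$, and neither uses centering. Our upper bound on $\mathcal R_0$ is essentially the former result. Aamari and Levrard suggest that their estimator is suboptimal at larger noise levels. For fixed coefficient bounds, Corollary 3.2 confirms this at every radius satisfying (2), when $(\log n/n)^{k/d}\ll\sigma\ll1$. Their minimax lower bound tends to zero with $n$, so it gives no noise floor. TAQR's Example C.45 shows a population failure when the noise exceeds the tangential spread, but it involves no radius selection.

**Local PCA.** Mitra & Nguyen (2003) balance curvature, noise, and radius for plane fits to curves and surfaces. Kaslovsky & Meyer (2014) and Little et al. (2017) give perturbation bounds in general dimension. Lim et al. (2021) allow arbitrary bounded, spatially varying noise and require $r\gtrsim\sqrt\sigma$. For centered normal noise on $C^2$ manifolds, Theorem 3.1 identifies the best large-sample radius as $\sigma^{3/4}$.

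**Anisotropic neighborhoods.** Puchkin & Spokoiny (2022) observe that radial weights become unreliable when the noise exceeds the bandwidth. They analyze iterated cylinders on $C^2$ manifolds, with a Lipschitz density and noise that decreases with $n$. Theorem 3.3 proves a loss from radial weights that persists at radii much larger than the noise. Aizenbud & Sober (2025) obtain consistency at fixed noise under the stronger assumption of uniform sampling from a tube.

## 6 DISCUSSION AND LIMITATIONS

The $\sigma^{2/3}$ plateau is exact for the quadratic fit without an intercept. With an intercept it improves to $\sigma^{6/5}$, and radial tuning cannot improve it further.

These are worst-case results for specified estimators, and we make no minimax claim. The examples use noise laws or densities that vary on short scales, as the model permits. Smoother noise laws and densities may give better exponents. All radii are at most a fixed $r_{\max}$. Theorem 3.3 covers fits of degree at most two, and it does not cover a nonstationary frame stopped on a trust-region boundary.

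**Future work.** For higher degrees, it remains open whether a single model defeats all radial weights at the rate $\sigma^{\gamma_k}$.

## A THEORETICAL ANALYSIS AND PROOFS

### A.1 Organization and sources

Appendix A.2 reduces the fit to a linear score. Appendices A.3 and A.4 bound that score from above and below. Appendix A.5 proves Theorem 3.3, and Appendix A.6 treats the cylinder.

The exponential chart, the oracle intercept, and the predictor-rotation term in (4) come from TAQR (Propositions C.13 and C.50). The polynomial $\Psi$ below is the classical equivalent kernel (Fan & Gijbels, 1996).

### A.2 Linearization with active constraints

Choose orthonormal coordinates $\mathbb R^d\times\mathbb R^m$, and call the first factor the *reference plane*. Divide all lengths by $r$ and write $u_i/r=(x_i,z_i)$. The constraints become $\|Q_j\|_F\le Kr^{j-1}$.

Let $V_J$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^m$ of degree at most $J$, and put $V=V_{k-1}$. We use the Euclidean norm of the Taylor tensors at zero, and write $A_v=Dv(0)$. Encode a fit by $\theta(x)=c+Ax+q(x)\in V$ through
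$$P(A)=\exp\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},\qquad(s,\nu)=P(A)^\top(x,z),\qquad e=\nu-c-q(s).$$
Put $N=nr^d$. With sums over the selected points, define
$$L(\theta)=\frac1{2N}\sum|e_i|^2,\qquad G(v,v')=\frac1N\sum\langle v(x_i),v'(x_i)\rangle.$$
At a reference parameter $\theta^*=c^*+q^*$ without linear part, the score $S=-DL(\theta^*)$ is
$$S(v)=\frac1N\sum\psi_v(x_i,z_i),\qquad\psi_v=\big\langle z-\theta^*(x),\ v(x)+Dq^*(x)A_v^\top z\big\rangle.\tag{4}$$

**Lemma A.1 (Linearization).** *Suppose that $r\le\epsilon$, that the selected points satisfy $|x_i|\le2$ and $|z_i|\lesssim\epsilon$, and that all eigenvalues of $G$ are $\asymp1$. Suppose also that $|c^*|\lesssim\epsilon$ and $\|Q_j^*\|_F\le Kr^{j-1}/2$. For small $\epsilon$, every minimizer is represented by some $\widehat\theta$ with $\|\widehat\theta\|\lesssim\epsilon$. Its projector is at distance $\asymp\|\widehat A\|$ from that of the reference plane. Moreover:*

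*(a) $\|\widehat\theta-\theta^*\|\lesssim\|S\|$.*

*(b) Let $1\le J\le k-1$, and let $G_0$ be an inner product on $V$ with eigenvalues $\asymp1$. Define $v_0\in V_J$ by $G_0(v,v_0)=(A_v)_{11}$ for all $v\in V_J$. If $\|S\|\le c_1r^{J-1}$ for a small constant $c_1$, then*
$$|\widehat A_{11}-S(v_0)|\lesssim\big(\epsilon^2+\|G-G_0\|\big)\|S\|+r^J.$$

*The same holds without an intercept, with $c^*=0$ and with parameters and test polynomials that vanish at zero.*

*Proof.* The upper bound on $G$ shows that $O(N)$ points are selected, so $L(0)\lesssim\epsilon^2$. Every feasible $q$ is $O(r)$ on bounded sets. At a minimizer, write $\widehat P_2^\top(x,0)=Tx$. The triangle inequality gives
$$N^{-1}\sum|Tx_i-\widehat c|^2\lesssim\epsilon^2,$$
and the lower bound on $G$ gives $\|T\|+|\widehat c|\lesssim\epsilon$. The nonzero singular values of $T$ are the sines of the nonzero principal angles to the reference plane. Changes of basis within the two blocks preserve the loss and the constraints. We may therefore take $\widehat P=P(\widehat A)$ with $\|\widehat A\|\asymp\|T\|$.

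For fixed $x$, the residual $e$ is smooth in $(\theta,z)$. It is also odd in $(\theta,z)$, as one sees by reflecting the normal coordinates. Its linear part is $z-\theta(x)$, so the remainder vanishes to third order. For $\|\theta\|\lesssim\epsilon$ we obtain
$$e=O(\epsilon),\qquad D_\theta e[v]=-v(x)+O(\epsilon^2\|v\|),\qquad D_\theta^2e=O(\epsilon).$$
Thus $D^2L=G+O(\epsilon^2)$ on this ball. With $p=\widehat\theta-\theta^*$,
$$DL(\widehat\theta)=-S+G(p,\cdot)+O(\epsilon^2\|p\|).\tag{5}$$
The feasible set in $V$ is convex and contains $\theta^*$. Hence $DL(\widehat\theta)[p]\le0$, and (5) gives (a).

In case (b), part (a) shows that the constraints of degrees at most $J$ are inactive. Therefore $DL(\widehat\theta)[v_0]=0$. Let $p'$ be the part of $p$ of degree at most $J$. The remaining constraints give $\|p-p'\|\lesssim r^J$. Since $\widehat A_{11}=G_0(p',v_0)$, evaluating (5) at $v_0$ proves (b). No step uses the freedom of the intercept. ∎

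### A.3 The score after selection, and the upper bounds

Condition on the anchor and take its true tangent as the reference plane. Put $\delta=\sigma/r$ and $\epsilon=r+\delta$, and assume that $\epsilon$ is small.

We now write $g$ for the rescaled graph $t\mapsto g(rt)/r$. Let $q^*$ be its Taylor polynomial of degree $k-1$. On $\mathbb B_4$,
$$|g|+\|Dg\|+\|D^2g\|\lesssim r,\qquad|g-q^*|+\|Dg-Dq^*\|\lesssim r^{k-1}.\tag{6}$$
Every observation with $|u|\le2r$ comes from a point of this graph with $t\in\mathbb B_3$. There $t$ has density $r^df(t)$, with $f\asymp1$.

By normality, the rescaled noise is $(-Dg(t)^\top\zeta,\zeta)$, where $|\zeta|\le\delta$ and $\mathbb E[\zeta\mid t]=0$. The anchor noise is $(0,\zeta_0)$. Thus
$$x=t-Dg(t)^\top\zeta,\qquad z=g(t)+\zeta-\zeta_0.$$
Take $\theta^*=-\zeta_0+q^*$.

**Lemma A.2 (Score and design).** *Conditionally on the anchor,*
$$\|\mathbb ES\|\lesssim r^{k-1}+r\delta^2+\delta^3,\qquad\mathbb E\|S-\mathbb ES\|^2\lesssim(\delta+r^{k-1})^2/N.$$
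*The form $\mathbb EG$ is within $O(\epsilon)$ of $(v,v')\mapsto\int_{\mathbb B}f\langle v,v'\rangle$. For some $c_2>0$ and all $0<\eta\le1$,*
$$\mathbb P(\|G-\mathbb EG\|>\eta)\lesssim e^{-c_2\eta^2N}.$$

*Proof.* Put $\rho(t)=|t|^2+|g(t)-\zeta_0|^2$. Then
$$|x|^2+|z|^2-\rho(t)=2\langle\zeta,g-Dg\,t-\zeta_0\rangle+|\zeta|^2+|Dg^\top\zeta|^2=O(\delta\epsilon).$$
The selection indicator therefore equals $\mathbf 1\{\rho(t)\le1\}$ outside a shell $\{|\rho-1|\lesssim\delta\epsilon\}$. Since $\rho=|t|^2+O(\epsilon^2)$ in $C^1$, its radial derivative is at least one on that shell. The shell consequently has volume $O(\delta\epsilon)$.

Let $\|v\|\lesssim1$. Taylor's formula and (6) give
$$z-\theta^*(x)=(I+Dg\,Dg^\top)\zeta+O(r^{k-1}+r^3\delta^2),$$
$$v(x)+Dq^*(x)A_v^\top z=v+Dg\,A_v^\top(g-\zeta_0)+(Dg\,A_v^\top-Dv\,Dg^\top)\zeta+O(r^{k-1}+r^2\delta\epsilon),$$
where functions on the right are evaluated at $t$. Taking the inner product yields
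$$\psi_v=\langle\zeta,\widetilde v(t)\rangle+\big\langle\zeta,(Dg\,A_v^\top-Dv\,Dg^\top)\zeta\big\rangle+O(r^{k-1}+r^2\delta^2).\tag{7}$$
Here $\widetilde v=v+O(\epsilon^2)$ does not depend on $\zeta$.

We have $\mathbb ES(v)=\int f(t)\,\mathbb E[\mathbf 1_{\rm sel}\psi_v\mid t]\,dt$. The first term of (7) integrates to zero if $\mathbf 1_{\rm sel}$ is replaced by $\mathbf 1\{\rho\le1\}$. Its contribution thus comes from the shell and is $O(\delta^2\epsilon)=O(r\delta^2+\delta^3)$. The second term is $O(r\delta^2)$. This proves the mean bound.

Each observation is selected with probability $O(r^d)$, and $|\psi_v|\lesssim\delta+r^{k-1}$. Independence gives the variance bound. The estimate for $\mathbb EG$ follows from $x=t+O(r\delta)$ and the description of the selected set above. The summands of $G$ are bounded and have variance $O(r^d)$, so Bernstein's inequality, applied to each entry, gives the tail bound. ∎

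**Proof of the upper bounds in Theorem 3.1.** If $\delta$ exceeds a small constant, the bounds are trivial. Otherwise, for large $C_0$, the design hypothesis of Lemma A.1 fails with probability $O(r^{k-1})$. When it holds, the error is $\lesssim\|S\|$. Lemma A.2 then gives the bound on $\mathcal R$.

Without an intercept, take $\theta^*=q^*$. The residual $z-q^*(x)$ is $O(\delta+r^{k-1})$, and so is $\|S\|$ on the design event. This gives the bound on $\mathcal R_0$. ∎

### A.4 Lower bounds at a prescribed radius

#### A.4.1 The approximation term

Use the ripple with $\ell=r/\Lambda$, where $\Lambda$ is a large constant. With probability $\gtrsim1$, the anchor coordinate satisfies $|t|\le1$ and $\cos(t_1/\ell)\ge1/2$. The true tangent is then at distance $\gtrsim\ell^{k-1}$ from the plane of the disc.

Take that plane as the reference, with $\theta^*=0$ and $\epsilon=r$. The design hypothesis holds with probability at least $1/2$, by the same Bernstein bound. All selected points have $|z|\le2\kappa\ell^{k-1}/\Lambda$. By Lemma A.1(a), both estimators lie within $O(\ell^{k-1}/\Lambda)$ of the reference plane. For large $\Lambda$, both risks are therefore $\gtrsim r^{k-1}$.

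#### A.4.2 Reduction to one score coordinate

Put $\beta(\delta)=r\delta^2+\delta^3+\delta/\sqrt N$ for the fit with an intercept, and $\beta(\delta)=\delta$ for the fit without one. Let $\Lambda$ be a new large constant, and require $r_{\max}\le\Lambda^{-2}$. If $\beta(\sigma/r)<\Lambda r^{k-1}$, the preceding bound suffices.

Otherwise consider the intervals $[\Lambda r^J,r^{J-1}/\Lambda]$ for $1\le J\le k-1$. They are nonempty, and consecutive intervals are separated by a factor $\Lambda^2$. By continuity there are $\delta\le\sigma/r$ and $J$ such that $\beta=\beta(\delta)$ satisfies
$$\Lambda r^J\le\beta\le r^{J-1}/\Lambda,\qquad\beta\ge\Lambda^{-2}\min\{1,\beta(\sigma/r)\}.\tag{8}$$
Since $\mathcal P^k(r\delta)\subset\mathcal P^k(\sigma)$, it suffices to prove risk $\gtrsim\beta$ at noise level $r\delta$.

Until $\Lambda$ is fixed at the end of the proof, implied constants do not depend on it, and $o(1)$ tends to zero uniformly as $\Lambda\to\infty$. In particular, $\epsilon=r+\delta=o(1)$, $1/N=o(1)$, and $r^{k-1}\le r^J=o(\beta)$.

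We will find a set of anchors of probability $\gtrsim1$ on which, conditionally,
$$\mathbb E\|S\|^2\lesssim\beta^2,\qquad\mathbb EG=G_0+o(1),\qquad\mathbb E|S(v_0)|\gtrsim\beta.\tag{9}$$
This is enough. Indeed, the event
$$\|S\|\le c_1\Lambda\beta,\qquad\|G-\mathbb EG\|\le N^{-1/4}$$
has probability $1-o(1)$. On it, (8) and Lemma A.1(b) give
$$|\widehat A_{11}|\ge|S(v_0)|-o(1)\|S\|-o(\beta).$$
By Cauchy–Schwarz, the complementary event contributes $o(\beta)$ to $\mathbb E|S(v_0)|$. The conditional risk is thus $\gtrsim\beta$ once $\Lambda$ is large.

#### A.4.3 Choosing the frequency

Let $\Psi$ be the scalar polynomial of degree at most $J$ that satisfies
$$\int_{\mathbb B}\Psi p=\partial_1p(0)\qquad\text{whenever }\deg p\le J.$$
Let $\Phi_0$ be the $L^2(\mathbb B)$ projection of the constant $1$ onto the polynomials of degree at most $J$ that vanish at zero. It is radial by symmetry.

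**Lemma A.3 (Nonvanishing responses).** *We have $\Psi(t)=t_1R(|t|^2)$ for a polynomial $R$ with $R(1)\ne0$. There is $\omega>0$, depending only on $d$ and $J$, for which the following three numbers are nonzero:*
$$I_1=\frac12\int_{\partial\mathbb B}\Psi\sin(\omega t_1),\qquad I_2=I_1+\int_{\mathbb B}\big(R(0)t_1-t\cdot\nabla\Psi\big)\sin(\omega t_1),$$
$$I_3=\int_{\mathbb B}(1-\Phi_0)\Psi\sin(\omega t_1).$$

*Proof.* The vector polynomial representing $p\mapsto\nabla p(0)$ is $O(d)$-equivariant. It therefore equals $tR(|t|^2)$, with $R\ne0$ and $\deg R\le j=\lfloor(J-1)/2\rfloor$. Testing against $t_1|t|^{2i}$ for $1\le i\le j$ shows that $R$ is orthogonal to all polynomials of degree below $j$ for the weight $y^{d/2+1}$ on $[0,1]$. Its zeros consequently lie in $(0,1)$.

Each $I_i$ has the form $\int t_1\sin(\omega t_1)\,d\mu_i$, where $\mu_i$ is a compactly supported, $O(d)$-invariant signed measure. Each $\mu_i$ is nonzero away from the origin. For $i=1,2$, this is because its boundary part is a nonzero multiple of surface measure. For $i=3$, its density is the nonzero polynomial $(1-\Phi_0)R(|t|^2)$.

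If $I_i$ vanished for every $\omega$, all moments $\int|t|^{2l}\,d\mu_i$ with $l\ge1$ would vanish. Polynomial approximation would then give $|t|^2\mu_i=0$, a contradiction. So each $I_i$ is a nonzero analytic function of $\omega$, and we can avoid all their zeros. ∎

#### A.4.4 The three noise terms with an intercept

Use the sphere with this $\omega$ and with $\iota=-\operatorname{sign}(I_1I_2)$. Consider anchors with $\xi_0=0$, $|\theta_{\rm lat}|\le1/2$, and $\cos\varphi\ge1/2$, where $\varphi=\omega\theta_{\rm lat}/r$. These anchors have probability $\gtrsim1$.

Point the $t_1$ axis toward increasing latitude, and let the first normal vector $\mathbf n$ point inward. Then
$$f=f_0+o(1),\qquad b=\tfrac12+\tfrac14\sin(\varphi+\omega t_1)+o(1),\qquad Dg=r\,\mathbf n\,t^\top+O(r^3),$$
with $f_0$ constant. Take $G_0=f_0\int_{\mathbb B}\langle\cdot,\cdot\rangle$, so that $v_0=\Psi\mathbf n/f_0$. Lemma A.2 gives the first two parts of (9).

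Let $y\in\{0,\iota\delta,-\iota\delta/2\}$ be the rescaled inward displacement of a neighbor. Then $\zeta=y\sqrt{1-r^2|t|^2}\,\mathbf n$, and the law of cosines gives
$$|x|^2+|z|^2=y^2+(1-ry)\rho(t).$$
Selection is therefore equivalent to
$$\rho(t)\le1+\frac{ry-y^2}{1-ry}.$$
For each $y$ this is a ball in $t$. Its radius minus that of $\{\rho\le1\}$ equals $\frac12(ry-y^2)(1+o(1))$.

Since $\mathbb E[y^2\mid t]=b\delta^2/2$ and $\mathbb E[y^3\mid t]=\iota b\delta^3/4$, the first term of (7) contributes
$$\Big(\frac{r\delta^2}{2}-\frac{\iota\delta^3}{4}\Big)\frac12\int_{\partial\mathbb B}b\,\Psi+o(\beta)$$
to $\mathbb ES(v_0)$. The second term contributes
$$\frac{r\delta^2}{2}\int_{\mathbb B}b\,\big(R(0)t_1-t\cdot\nabla\Psi\big)+o(\beta).$$
The factors multiplying $b$ are odd. Hence only the part $\frac14\cos\varphi\sin(\omega t_1)$ of $b$ matters, and
$$\mathbb ES(v_0)=\frac{\cos\varphi}{16}\big(2I_2\,r\delta^2-\iota I_1\,\delta^3\big)+o(\beta).\tag{10}$$
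By the choice of $\iota$, the two terms have the same sign.

For the fluctuation, (7) gives $\psi_{v_0}=y\Psi(t)/f_0+o(\delta)$. Each summand $\mathbf 1_{\rm sel}\psi_{v_0}$ thus has second moment $\asymp\delta^2r^d$, mean $O(\delta r^d)$, and fourth moment $O(\delta^4r^d)$. It follows that $W=S(v_0)-\mathbb ES(v_0)$ satisfies $\mathbb EW^2\asymp\delta^2/N$ and $\mathbb EW^4\lesssim\delta^4/N^2$. Hölder's inequality gives
$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\gtrsim\frac\delta{\sqrt N}.$$
Finally, $\mathbb E|S(v_0)|\ge\max\{|\mathbb ES(v_0)|,\frac12\mathbb E|W|\}$. Together with (10), this proves (9).

#### A.4.5 The noise term without an intercept

Use the disc with modulated density. Consider anchors with $|t|\le1$ and $\cos\varphi\ge1/2$, where $\varphi=\omega t_1/r$ at the anchor. In rescaled coordinates,
$$f=f_0\{1+\lambda\sin(\varphi+\omega t_1)\},\qquad\theta^*=0,\qquad\psi_v=\langle\zeta-\zeta_0,v(t)\rangle,$$
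with $f_0\asymp1$. The first two parts of (9) hold with $G_0=\int_{\mathbb B}f\langle\cdot,\cdot\rangle$.

Let $\Phi_\lambda$ be the $L^2(\mathbb B,f)$ projection of $1$ onto the polynomials of degree at most $J$ that vanish at zero. The shell estimate and the definition of $v_0$ give
$$|\mathbb ES(v_0)|=|G_0(\zeta_0,v_0)|+o(\delta)=\delta\,|\partial_1\Phi_\lambda(0)|+o(\delta).$$
We have $\int_{\mathbb B}\Psi=0$ and $\int_{\mathbb B}f(1-\Phi_\lambda)\Psi=0$. Therefore
$$\partial_1\Phi_\lambda(0)=\int_{\mathbb B}\Phi_\lambda\Psi=\lambda\int_{\mathbb B}(1-\Phi_\lambda)\Psi\sin(\varphi+\omega t_1)=\lambda I_3\cos\varphi+O(\lambda^2).$$
A small fixed $\lambda>0$ gives (9). Fixing $\Lambda$ large completes the proof of Theorem 3.1. ∎

**Remark A.4 (The TAQR safeguards).** TAQR restricts the frame to a trust region of radius $r_0$ around anchor-centered PCA. It also requires the quadratic Gram matrix at scale $h$ to have eigenvalues at least $\tau$. Fix $r_0>0$ and a small $\tau>0$, take $h\in[r/2,2r]$, and return any projector if no frame is feasible.

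Under the hypotheses of Lemma A.1, all minimizers of (1) lie within $O(\epsilon)$ of the reference plane. So does anchor-centered PCA, by the first paragraph of that proof. The rescaled predictors in these frames are $x_i+O(\epsilon^2)$, so their Gram eigenvalues are $\gtrsim1$. For small $\epsilon$, the safeguards therefore leave the set of minimizers unchanged. The preceding proofs use the estimator only on such events. Theorem 3.1 thus holds for the safeguarded estimator, with constants that also depend on $r_0$.

### A.5 Proof of the simultaneous lower bound

Use the staircase (3). For a large constant $\Lambda$, chosen below, define $\ell$ by
$$\vartheta:=\ell^{k-1}=\Lambda\alpha^3.$$
For fixed $\Lambda$ this gives $\alpha^3\asymp\sigma^{3(k-1)/(k+2)}$. In this section $o(\cdot)$ refers to $\sigma\to0$. Because $k\le3$,
$$\vartheta\le\ell=o(\alpha),\qquad\sigma=10\alpha\ell=o(\alpha^2),\qquad\varepsilon:=\alpha^2\ell=o(\alpha^3).\tag{11}$$

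Call an anchor *good* if it lies on an upper prong, with $|t|\le1$ and $t_1\in[\ell,2\ell]$ modulo $20\ell$. Good anchors have probability $\gtrsim1$. Condition on one, and take $r_{\max}$ small enough that the ball of this radius meets only the patch.

We no longer rescale lengths. Let $x$ be the horizontal displacement from the anchor, and let $g(x_1)$ be the height of the staircase above the anchor's tread. Regard $a$ as a function of $x_1$ and put $a_0=a(0)\in[\alpha\ell,2\alpha\ell]$. Then
$$u=(x,z\mathbf n),\qquad z=y-a_0,\qquad y=g(x_1)\pm a(x_1),$$
where $\mathbf n$ is the upward unit vector. The true tangent is horizontal. The construction has three properties:

- On $[-8\ell,8\ell]$ we have $a(x_1)=(a_0+\alpha x_1)_+$, and on $[-\ell,\ell]$ we have $g=0$.
- Everywhere, $0\le x_1g(x_1)\lesssim\vartheta x_1^2$.
- For $x_1\le-4\ell$, we have $x_1g(x_1)\gtrsim\vartheta x_1^2$.

Write $\mathbb E_r$ for expectation given $|u|\le r$. It is normalized Lebesgue measure on two windows $\Omega_\pm\subset\mathbb B_r$, one for each sign.

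**Lemma A.5 (Every ball tilts upward).** *For a suitable $\Lambda$ and small $\sigma$, the following statements hold uniformly in $0<r\le r_{\max}$.*

*(a) $\mathbb E_r[x_1(y-b)]\gtrsim\alpha^3r^2$ for every $b\in[0,a_0]$.*

*(b) $\mathbb E_ry\in[0,a_0]$ if $r\le\ell$, and $|\mathbb E_ry|\lesssim\vartheta r$ if $r>\ell$.*

*(c) $\mathbb P(|u|\le r)\asymp r^d$. If $p_1,p_3$ are monomials in $x$ of degrees one and three, then*
$$\mathbb E_rp_1=O(\varepsilon),\qquad\mathbb E_rp_3=O(\varepsilon r^2),\qquad\mathbb E_r[z^2p_1]=O(\varepsilon r^2),$$
$$\mathbb E_r[zp_1]=O(\alpha r^2),\qquad\mathbb E_r[zp_3]=O(\varepsilon r^2+\vartheta r^4).$$

*Proof.* **Radii $r\le\ell$.** The two sheets are $z=\alpha x_1$ and $z=-2a_0-\alpha x_1$. Write $x=(x_1,x')$ and put
$$\mu=1+\alpha^2,\qquad x_c=2a_0\alpha/\mu,\qquad\varrho^2=(r^2-4a_0^2/\mu)_+.$$
Up to null sets,
$$\Omega_+=\{\mu x_1^2+|x'|^2\le r^2\},\qquad\Omega_-=\{\mu(x_1+x_c)^2+|x'|^2\le\varrho^2\}.$$
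Their volumes are proportional to $r^d$ and $\varrho^d$. The means of $y$ on them are $a_0$ and $-a_0+\alpha x_c$. Since $\varrho\le r$ and $\alpha x_c\le a_0$, this proves (b).

The means of $x_1(y-b)$ on the two windows are
$$\frac{\alpha r^2}{(d+2)\mu}\qquad\text{and}\qquad(a_0+b-\alpha x_c)x_c-\frac{\alpha\varrho^2}{(d+2)\mu}.$$
Using $a_0\ge\alpha r$, we obtain (a):
$$\mathbb E_r[x_1(y-b)]\ge\frac{\alpha(r^{d+2}-\varrho^{d+2})}{(d+2)\mu(r^d+\varrho^d)}\gtrsim\alpha\min\{r^2,a_0^2\}\ge\alpha^3r^2.$$

For (c), each window is symmetric about a point at distance $O(\alpha\sigma)=O(\varepsilon)$ from zero. This bounds the means of $p_1$ and $p_3$. On each sheet, $z$ is a constant plus $O(\alpha r)$, and $z^2$ is the square of that constant plus $O(\varepsilon r)$. The constant is zero on the upper sheet. It is $-2a_0$ on the lower sheet, which is present only when $r\gtrsim\sigma$. These facts bound the means of $zp_1$ and $z^2p_1$. Finally, $|zp_3|\lesssim\sigma\ell r^2\lesssim\varepsilon r^2$.

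**Parts (b) and (c) for $r>\ell$.** Put $\eta=\sigma/r+\vartheta$. For small $\sigma$ we have $\eta\lesssim\alpha$ and $\eta^2r\lesssim\varepsilon$, with constants independent of $\Lambda$. Both $|z|$ and $|y-b|$ are $O(\eta r)$. Hence each window omits only a fraction $O(\eta^2)$ of $\mathbb B_r$.

If both windows are replaced by $\mathbb B_r$, odd monomials have mean zero, and averaging over the sign replaces $y$ by $g$. The means of $p_1$, $p_3$, $y$, and $zp_3$ are therefore, respectively,
$$O(\eta^2r),\qquad O(\eta^2r^3),\qquad O(\vartheta r+\eta^3r),\qquad O(\vartheta r^4+\eta^3r^4).$$
Since $\eta^3\lesssim\vartheta$, these are the claimed bounds. The bounds for $zp_1$ and $z^2p_1$ hold pointwise.

**Part (a) for $r\ge8\ell$.** The same replacement gives
$$\mathbb E_r[x_1(y-b)]=\frac1{|\mathbb B_r|}\int_{\mathbb B_r}x_1g(x_1)\,dx+O(\alpha^3r^2).$$
The integrand is nonnegative, and the region $x_1\le-r/2$ contributes $\gtrsim\vartheta r^2=\Lambda\alpha^3r^2$. We fix $\Lambda$ so that this term dominates the error.

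**Part (a) for $\ell<r<8\ell$.** On $\mathbb B_r$, each sheet $z_\pm$ is $O(\alpha r)$ in size and $O(\alpha)$-Lipschitz. Along the ray through $x\in\partial\mathbb B_r$, the omitted set $\mathbb B_r\setminus\Omega_\pm$ is thus a terminal segment of length
$$\frac{z_\pm(x_1)^2}{2r}+O(\alpha^4r).$$
Since $g=o(\alpha r)$, it follows that
$$\sum_\pm\int_{\Omega_\pm}x_1(y-b)=2\int_{\mathbb B_r}x_1g-\frac1{2r}\int_{\partial\mathbb B_r}x_1\sum_\pm(\pm a-b)(\pm a-a_0)^2+o(\alpha^3r^{d+2}).$$
The first integral on the right is nonnegative. The inner sum equals $-(4a_0+2b)a^2-2ba_0^2$, and its constant part integrates to zero against $x_1$. For $0\le x_1\le r$,
$$a(x_1)^2-a(-x_1)^2\ge2a_0\alpha x_1.$$
The boundary term, with its sign, is therefore $\gtrsim a_0^2\alpha r^d\gtrsim\alpha^3r^{d+2}$. Dividing by the total volume proves (a). ∎

**Mixing the balls.** Every admissible weight has the form $w(|u|)=\int\mathbf 1\{|u|\le r\}\,m_w(dr)$ for a finite positive measure $m_w$ on $[0,r_{\max}]$. The normalized weighted expectation is then
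$$\mathbb E_w=\int\mathbb E_r\,\pi(dr),\qquad\pi(dr)\propto\mathbb P(|u|\le r)\,m_w(dr).$$
Put $r_w^2=\int r^2\,d\pi$. By Lemma A.5(b), $\mathbb E_wy=b+b'$ with $b\in[0,a_0]$ and
$$|b'|\lesssim\vartheta\int_{r>\ell}r\,d\pi\le\vartheta r_w^2/\ell.$$
Part (c) gives $|b'\,\mathbb E_wx_1|\lesssim\vartheta\alpha^2r_w^2=o(\alpha^3)r_w^2$. Integrating part (a) therefore yields
$$\mathcal C:=\operatorname{Cov}_w(x_1,z)\gtrsim\alpha^3r_w^2.\tag{12}$$

**The frame derivative.** Use the chart $P(A)$ at the true tangent, with first normal vector $\mathbf n$, and put $(s,\nu)=P(A)^\top u$. Stationarity in the intercept gives the residual
$$e=\nu-q(s)-\mathbb E_w[\nu-q(s)].$$
Rotate the first tangent and first normal vectors of $P(A)$ in their common plane. Stationarity of the population criterion under this rotation requires the vanishing of
$$\Gamma(A,q)=\mathbb E_w\big[e_1s_1+\nu_1\langle e,\partial_1q(s)\rangle\big].$$
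Write $\bar z=\mathbb E_wz$ and $\bar q=\mathbb E_wq(x)$. At $A=0$,
$$\Gamma(0,q)=\mathcal C-\mathbb E_w[x_1(q_1-\bar q_1)]+\mathbb E_w[z(z-\bar z)\partial_1q_1]-\mathbb E_w[z\langle q,\partial_1q\rangle]+\langle\bar q,\mathbb E_w[z\partial_1q]\rangle.$$

We have $|\bar q|\lesssim r_w^2$ and $|\bar z|\lesssim\sigma+\vartheta=o(\alpha^2)$. By (11) and Lemma A.5(c), the second and third terms are $o(\alpha^3)r_w^2$. The fourth is $O(\varepsilon+\vartheta r_{\max}^2)r_w^2$. Symmetry gives $\mathbb E_w[zx_j]=0$ for $j\ge2$, while $\mathbb E_w[zx_1]=\mathcal C+O(\varepsilon)$. The fifth term is therefore $O(r_{\max}^2\mathcal C+\varepsilon r_w^2)$. Choosing $r_{\max}$ and then $\sigma_0$ small, we conclude from (12) that $\Gamma(0,q)\gtrsim\alpha^3r_w^2$.

The function $\Gamma$ is a linear combination of moments of $u$ of degrees two to four, and of products of two moments of degrees one or two. Each such expression is $O(r_w^2)$, and the coefficients are smooth in $(A,q)$. Thus $|\Gamma(A,q)-\Gamma(0,q)|\lesssim\|A\|r_w^2$ for $\|A\|\le1$. For some $c_3>0$, it follows that
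$$\Gamma(A,q)\ge c_3\alpha^3r_w^2\qquad\text{whenever }\|A\|\le c_3\alpha^3,\tag{13}$$
uniformly in $w$ and in feasible $q$.

**Passing to the sample.** Let $p$ range over the monomials in $u$ of degree at most four. Define
$$\Delta_p(r)=\frac1n\sum_{i=1}^np(u_i)\mathbf 1\{|u_i|\le r\}-\mathbb E\big[p(u)\mathbf 1\{|u|\le r\}\big],$$
$$Z_n=\max_p\sup_{r\le r_{\max}}\frac{|\Delta_p(r)|}{(r\vee r_n)^{d+\deg p}}.$$
Symmetrize, order the observations by $|u_i|$, and apply Doob's $L^2$ inequality to the signed partial sums. For $R\le r_{\max}$ this gives
$$\mathbb E\sup_{r\le R}|\Delta_p(r)|\lesssim R^{\deg p}\sqrt{R^d/n}.$$
Summing over dyadic scales starting at $r_n$ yields $\mathbb EZ_n\lesssim(nr_n^d)^{-1/2}$, uniformly over good anchors.

The condition $w(r_n)\ge1/2$ places at least half the mass of $m_w$ on $[r_n,r_{\max}]$. Consequently, $\int(r\vee r_n)^j\,dm_w\le2\int r^j\,dm_w$ for every $j\ge1$. When $Z_n$ is small, each empirical weighted moment of $p$ therefore differs from $\mathbb E_wp$ by $O(Z_n\int r^{\deg p}\,d\pi)$.

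The empirical version of $\Gamma$ then differs from $\Gamma$ by $O(Z_nr_w^2)$, simultaneously for all $w$, all feasible $q$, and all $\|A\|\le1$. By (13), with conditional probability tending to one it is positive whenever $\|A\|\le c_3\alpha^3$.

Stationarity is invariant under changes of basis within the two blocks. Hence no $w$-stationary projector lies within a small constant multiple of $\alpha^3$ of $\Pi^*$. Since good anchors have probability $\gtrsim1$, Theorem 3.3 follows. ∎

### A.6 Proof of the cylinder bound

Here $r=\sigma^{2/3}$ and $\delta=\sigma^{1/3}$. By Lemmas A.1 and A.2 and Chebyshev's inequality, with probability tending to one uniformly over the class,
$$\|\Pi_1-\Pi^*\|_F\lesssim r^2+r\delta^2+\delta^3\lesssim r.$$
Condition on the anchor and on a first half for which this holds. In the notation of Appendix A.3, the rescaled noise satisfies $|\Pi_1(-Dg^\top\zeta,\zeta)|\lesssim r\delta$. Thus
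$$|\Pi_1(x,z)|^2=\rho_1(t)+O(r\delta),\qquad\rho_1(t)=|\Pi_1(t,g(t)-\zeta_0)|^2,$$
and $\rho_1=|t|^2+O(r)$ in $C^1$.

The condition $|u|\le2r$ confines the latent point to the graph over $\mathbb B_3$. On that graph it follows automatically from $|\Pi_1u|\le r$. Selection therefore agrees with $\mathbf 1\{\rho_1\le1\}$ outside a shell of volume $O(r\delta)$.

The proof of Lemma A.2 applies with this thinner shell. It gives the same design and variance bounds, and
$$\|\mathbb ES\|\lesssim r^2+r\delta^2\asymp\sigma^{4/3}.$$
Lemma A.1(a) now proves Proposition 3.4. ∎
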